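\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}

\title{A Short Analysis of Stochastic Dual Coordinate Ascent\\ for Smooth and Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shalev-Shwartz and Zhang bounded the expected duality gap of Stochastic
Dual Coordinate Ascent (SDCA) for smooth and for Lipschitz losses. Their
proof, like its later versions, estimates the progress of an iteration by
comparing it with a tuned trial step. This paper computes the progress
exactly instead, by completing a square. The bound for smooth losses then
comes from the Cauchy--Schwarz inequality, and the bound for Lipschitz
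losses from the AM--GM inequality. Both theorems are recovered for the
original algorithm and with the original constants. The proof uses no
trial step, no strong convexity of the conjugate losses, and no strong
duality.
\end{abstract}

\section{Introduction}

Fix vectors $x_1,\ldots,x_n\in\reals^d$, convex losses
$\phi_1,\ldots,\phi_n:\reals\to\reals$, and a number $\lambda>0$.
Regularized loss minimization asks for the minimizer $w^*$ of
\[
P(w)=\frac1n\sum_{i=1}^n\phi_i(w^\top x_i)+\frac\lambda2\|w\|^2 ,
\]
where the norm is Euclidean. SVM, logistic regression and ridge regression
all have this form. With $\phi_i^*(u)=\sup_z(uz-\phi_i(z))$, the dual
problem is to maximize over $\alpha\in\reals^n$ the concave function
\[
D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|^2 ,
\qquad\text{where}\qquad
w(\alpha)=\frac1{\lambda n}\sum_{i=1}^n\alpha_ix_i .
\]
SDCA repeatedly maximizes $D$ along a random coordinate. Its accuracy is
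measured by the duality gap $P(w(\alpha))-D(\alpha)$, for the following
two classes of losses.

\begin{definition}
Let $L,\gamma>0$. A convex function $\phi:\reals\to\reals$ is
$L$-Lipschitz if $|\phi(b+h)-\phi(b)|\le L|h|$ for all $b,h$. It is
$(1/\gamma)$-smooth if it is differentiable and, for all $b,h$,
\[
\phi(b+h)\le\phi(b)+\phi'(b)h+\frac{h^2}{2\gamma}.
\]
\end{definition}

Shalev-Shwartz and Zhang \cite{SZ} showed that the expected gap falls
below $\epsilon$ within $\tilde O(n+L^2/(\lambda\epsilon))$ iterations for
Lipschitz losses, and within
$\tilde O((n+1/(\lambda\gamma))\log(1/\epsilon))$ iterations for smooth
losses. We give a simpler proof of these two results.

The idea is to evaluate one function at two points. Suppose that an
iteration updates coordinate $i$ and moves the predictor from $w$ to
$w^+$. Consider the nonnegative \emph{residual}
$r(z)=\phi_i(z)+\phi_i^*(-\alpha_i)+\alpha_iz$, formed with the old value
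of $\alpha_i$.
\begin{itemize}
\item The duality gap is the average over $i$ of $r(w^\top x_i)$, the
residual at the old predictor.
\item The dual objective increases by exactly
$\frac1n r(w^{+\top}x_i)+\frac\lambda2\|w^+-w\|^2$, which involves the same
residual at the new predictor.
\item The residual is the loss plus an affine function, so it is smooth or
Lipschitz whenever the loss is.
\end{itemize}
Thus, if the residual is large at $w$, then either it is still large at
$w^+$ or the predictor has moved far. In both cases the dual objective
makes a large gain.

\section{Related Work}

We refer to the statements of \cite{SZ} by their numbers in the arXiv
version. The central step there, Lemma~1, compares the actual update with
the trial value $\alpha_i+s(u_i-\alpha_i)$, where $-u_i$ is a sub-gradient
of the loss at the current prediction. One expands the dual objective at
this value, applies the theorem that the conjugate of a smooth function is
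strongly convex, and chooses $s$ to control a remainder in
$(u_i-\alpha_i)^2$. The same comparison underlies the extensions to general
regularizers \cite{ProxSDCA}, to adaptive sampling \cite{CQR}, and to other
algorithms \cite{DFTJ}. It is also the method of the recent exposition of
the smooth case by Fareed and Lodhi \cite{FL}, which is the most compact
self-contained version we know. Our proof dispenses with the comparison,
and so with the conjugacy theorem and the remainder.

Primal arguments are known for related algorithms with explicit gradient
updates. Dual-free SDCA \cite{DualFree} is analyzed through distances to
the optimum, and MISO \cite{Mairal,LMH} through lower models of the losses,
a viewpoint close to ours. These analyses treat smooth losses and do not
give the theorems of \cite{SZ} for exact coordinate maximization. Defazio,
Bach and Lacoste-Julien \cite{SAGA} observed that the exact update is a
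proximal step on one loss. Equivalently, the updated residual vanishes at
the new predictor. This fact also appears in \cite{FL}, as does the lower
bound $\frac\lambda2\|w^+-w\|^2$ on the gain, but neither is used there to
prove the rate.

Our individual tools are not new. Identity \eqref{eqn:square} below is a
standard decomposition of the duality gap, and two special cases of it occur
in \cite{SZ}, in the proofs of Lemma~1 and Proposition~1. Exact formulas for
the dual increase, analogous to our Lemma~\ref{lem:gain}, are classical for
Dykstra's projection algorithm \cite{BD,BR}. The self-bounding inequality
$r'^2\le 2r/\gamma$ is applied to a loss minus a tangent in
\cite{JZ,DualFree}, and our two scalar estimates amount to familiar
comparisons of a function with its Moreau envelope. The passage from one
iteration to many (Lemma~\ref{lem:sum}, and the initial phase in the
Lipschitz case) follows \cite{SZ}. We replace their induction with varying
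step sizes by the usual telescoping of reciprocals
\cite[Section~2.1.5]{Nesterov}. What we add is the observation that the
exact gain controls the duality gap directly, with no loss in the constants.
We have not seen SDCA analyzed in this way.

The table below places the proofs side by side. The trial step has one
advantage: it also covers inexact updates that do at least as well as the
trial value. We use the exact maximization that the algorithm prescribes.

\begin{center}
\begin{tabular}{l|c|c|c}
Analysis & update & losses & one-step argument\\ \hline
Shalev-Shwartz and Zhang \cite{SZ} & exact & smooth, Lipschitz & trial step, curvature of $\phi_i^*$\\
Fareed and Lodhi \cite{FL} & exact & smooth & trial step, curvature of $\phi_i^*$\\
Dual-free SDCA \cite{DualFree} & explicit & smooth & two-term potential\\
MISO-Prox \cite{LMH} & explicit & smooth & averaging of lower models\\
This paper & exact & smooth, Lipschitz & identity for the gain\\ \hline
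\end{tabular}
\end{center}

\section{Basic Results}

The algorithm is that of \cite{SZ}, with integer parameters $0\le T_0<T$.
Ties in the maximization may be broken by any fixed rule.

\begin{center}
\fbox{\begin{minipage}{0.85\linewidth}
\begin{center}\textbf{\texttt{Procedure SDCA}}\end{center}
\begin{tabbing}
\quad\=\quad\=\kill
\>\textbf{Start} from $\alpha^{(0)}=0$ and $w^{(0)}=0$\\
\>\textbf{For} $t=1,\ldots,T$:\\
\>\>Draw $i$ uniformly from $\{1,\ldots,n\}$, independently of the past\\
\>\>Obtain $\alpha^{(t)}$ from $\alpha^{(t-1)}$ by maximizing $D$ over coordinate $i$\\
\>\>Set $w^{(t)}=w(\alpha^{(t)})$\\
\>\textbf{Return} $\bar\alpha$ and $\bar w=w(\bar\alpha)$, where\\
\>\>(averaging option) $\bar\alpha$ is the mean of $\alpha^{(T_0)},\ldots,\alpha^{(T-1)}$, or\\
\>\>(random option) $\bar\alpha$ is drawn uniformly from $\alpha^{(T_0+1)},\ldots,\alpha^{(T)}$
\end{tabbing}
\end{minipage}}
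\end{center}

We keep the normalization of \cite{SZ}: every $i$ satisfies $\|x_i\|\le1$,
$\phi_i\ge0$ and $\phi_i(0)\le1$. The next two statements are Theorems~1
and~2 of that paper. They hold for every $\epsilon>0$ and for both output
options.

\begin{theorem}\label{thm:lip}
Let every $\phi_i$ be $L$-Lipschitz, and put
$t_0=\max\bigl(0,\lceil n\log(\lambda n/(2L^2))\rceil\bigr)$. If
\[
T\;\ge\;T_0+n+\frac{4L^2}{\lambda\epsilon}\;\ge\;t_0+n+\frac{20L^2}{\lambda\epsilon},
\]
then $\E[P(\bar w)-D(\bar\alpha)]\le\epsilon$. In addition,
$\E[\max_\alpha D(\alpha)-D(\alpha^{(t)})]\le\epsilon/2$ for all $t\ge T_0$.
\end{theorem}

\begin{theorem}\label{thm:smooth}
Let every $\phi_i$ be $(1/\gamma)$-smooth, and put
$m=n+\frac1{\lambda\gamma}$. Then
\begin{align*}
\E[P(w^{(T)})-D(\alpha^{(T)})]&\le\epsilon
 &&\text{whenever}\quad T\ge m\log\frac m\epsilon ,\\
\E[P(\bar w)-D(\bar\alpha)]&\le\epsilon
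 &&\text{whenever}\quad T_0\ge m\log\frac m{(T-T_0)\epsilon}.
\end{align*}
\end{theorem}

\begin{remark}
The paper \cite{SZ} also contains supplementary results on initialization by
stochastic gradient descent and on almost smooth losses. We do not revisit
them here.
\end{remark}

\section{Proofs}

We quote one fact about conjugates, the equality case of the Fenchel--Young
inequality \cite[Theorem~23.5]{Rockafellar}: for convex
$\phi:\reals\to\reals$,
\begin{equation}\label{eqn:FY}
b\in\partial\phi^*(u)\quad\Longrightarrow\quad\phi(b)+\phi^*(u)=ub .
\end{equation}

We have $D(0)=\frac1n\sum_j\inf\phi_j\ge0$, and SDCA never decreases $D$, so
$D$ is finite at every iterate. For $\alpha$ with $D(\alpha)$ finite, define
the residuals
\[
r_j^\alpha(z)=\phi_j(z)+\phi_j^*(-\alpha_j)+\alpha_jz .
\]
They are nonnegative by the definition of $\phi_j^*$. Since
$\frac1n\sum_j\alpha_jv^\top x_j=\lambda v^\top w(\alpha)$, expanding the
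square shows that for every $v\in\reals^d$,
\begin{equation}\label{eqn:square}
P(v)-D(\alpha)=\frac1n\sum_{j=1}^nr_j^\alpha(v^\top x_j)+\frac\lambda2\|v-w(\alpha)\|^2 .
\end{equation}
In particular, $D(\alpha)\le P(w^*)$.

When discussing a single iteration, which updates coordinate $i$ and leads
from $(\alpha,w)$ to $(\alpha^+,w^+)$, we write
\[
\Delta=D(\alpha^+)-D(\alpha),\qquad r=r_i^\alpha,\qquad
a=w^\top x_i,\qquad b=w^{+\top}x_i .
\]

\subsection{Proof of Theorem~\ref{thm:smooth}}

We begin with two lemmas that hold for all convex losses. The first computes
the gain of an iteration.

\begin{lemma}\label{lem:gain}
Every iteration satisfies
\[
\Delta\;=\;\frac{r(b)}n+\frac\lambda2\|w^+-w\|^2\;\ge\;\frac{r(b)}n+\frac\lambda2(a-b)^2 .
\]
\end{lemma}

\begin{proof}
The derivative of $\frac{\lambda n}2\|w(\cdot)\|^2$ in coordinate $i$ at
$\alpha^+$ is $b$. Hence the optimality of $\alpha_i^+$ means that
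$b\in\partial\phi_i^*(-\alpha_i^+)$, and \eqref{eqn:FY} gives
$r_i^{\alpha^+}(b)=0$. Now write \eqref{eqn:square} at $v=w^+$, once for
$\alpha$ and once for $\alpha^+$, and subtract. The value $P(w^+)$ and the
residuals with $j\ne i$ cancel, leaving the stated equality. The inequality
holds because $\|x_i\|\le1$.
\end{proof}

The second lemma adds up the gains. Let
\[
g_t=\E[P(w^{(t)})-D(\alpha^{(t)})],\qquad
\delta_t=\E[P(w^*)-D(\alpha^{(t)})],
\]
where the iteration is continued beyond time $T$ for the sake of the
analysis. The sequence $\delta_t$ is nonnegative and non-increasing, with
$\delta_t\le g_t$ and $\delta_0\le P(0)-D(0)\le1$.

\begin{lemma}\label{lem:sum}
Let $m\ge1$ and $c\ge0$ be constants such that $r(a)\le m\Delta+c$ at every
iteration. Then, for all $t\ge0$,
\begin{align}
\delta_t\le g_t&\le m(\delta_t-\delta_{t+1})+c, \label{eqn:step}\\
\delta_t&\le e^{-t/m}+c, \label{eqn:geom}\\
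\E[P(\bar w)-D(\bar\alpha)]&\le\frac{m\,\delta_{T_0}}{T-T_0}+c . \label{eqn:out}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eqn:square} at $v=w$, the mean of $r(a)$ over the choice of $i$ is
$P(w)-D(\alpha)$. Taking expectations in the hypothesis therefore gives
\eqref{eqn:step}. It follows that
$\delta_{t+1}-c\le(1-\frac1m)(\delta_t-c)$, which gives \eqref{eqn:geom}.
Finally, the gap $P(w(\alpha))-D(\alpha)$ is convex in $\alpha$. So under
either option the expected gap of the output is at most the mean of $g_t$
over $T-T_0$ consecutive times $t\ge T_0$, and \eqref{eqn:step} telescopes
to \eqref{eqn:out}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Adding an affine function preserves smoothness, so
\[
0\le r(b+h)\le r(b)+r'(b)h+\frac{h^2}{2\gamma}\qquad\text{for all }h .
\]
The quadratic on the right is nonnegative, hence $r'(b)^2\le2r(b)/\gamma$.
Take $h=a-b$, and then apply Cauchy--Schwarz and Lemma~\ref{lem:gain}:
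\[
r(a)\;\le\;\Bigl(\sqrt{r(b)}+\frac{|a-b|}{\sqrt{2\gamma}}\Bigr)^2
\;\le\;\Bigl(n+\frac1{\lambda\gamma}\Bigr)\Bigl(\frac{r(b)}n+\frac\lambda2(a-b)^2\Bigr)
\;\le\;m\Delta .
\]
Lemma~\ref{lem:sum} with $c=0$ now yields both claims:
\[
g_T\le m\,\delta_T\le m\,e^{-T/m},\qquad
\E[P(\bar w)-D(\bar\alpha)]\le\frac{m\,e^{-T_0/m}}{T-T_0}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}

Put $C=2L^2/\lambda$. In this notation
$t_0=\max(0,\lceil n\log(n/C)\rceil)$, and the hypothesis reads
\[
T_0-t_0\ge 8C/\epsilon,\qquad T-T_0\ge n+2C/\epsilon .
\]

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Since $0\le r(z)\le r(0)+L|z|+\alpha_iz$ for all $z$, we have
$|\alpha_i|\le L$, so $r$ is $2L$-Lipschitz. For every $m\ge n$, AM--GM and
Lemma~\ref{lem:gain} give
\[
r(a)\;\le\;r(b)+2L|a-b|\;\le\;r(b)+\frac{m\lambda}2(a-b)^2+\frac Cm\;\le\;m\Delta+\frac Cm .
\]
Thus Lemma~\ref{lem:sum} applies with $c=C/m$ for every $m\ge n$.

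Let $t\ge t_0$. By \eqref{eqn:geom} with $m=n$ we have $\delta_t\le2C/n$. As
long as $\delta_{t+1}>0$, we may therefore use \eqref{eqn:step} with
$m=2C/\delta_t\ge n$ and $c=\delta_t/2$, and obtain
\[
\frac1{\delta_{t+1}}-\frac1{\delta_t}\;\ge\;\frac{\delta_t-\delta_{t+1}}{\delta_t^2}\;\ge\;\frac1{4C}.
\]
Summing over $t_0\le t<T_0$ gives
$\delta_{T_0}\le4C/(T_0-t_0)\le\epsilon/2$, a bound that is trivial if
$\delta_{T_0}=0$. Since $\delta_t$ is non-increasing and $D\le P(w^*)$, this
proves the claim about the dual objective. Finally, \eqref{eqn:out} with
$m=T-T_0\ge n$ gives
\[
\E[P(\bar w)-D(\bar\alpha)]\;\le\;\delta_{T_0}+\frac C{T-T_0}\;\le\;\epsilon . \qedhere
\]
\end{proof}

\end{document}
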